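# THE LEAST SHIELD AGAINST SPURIOUS STATES IN THE QUADRATIC HADAMARD MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic Hadamard memory of Loos stores $N$ Hadamard vectors in $N=2^n$ neurons. Loos found that a uniform threshold close to $N^2$ acts as a shield against spurious states. We ask how far this shield can be lowered, and which spurious states come back first. The setting is the continuous model with $N\ge16$, a piecewise linear output function of gain $g>1/(2N)$, and the first neuron clamped. For unsubtracted dynamics with a uniform threshold $r$, the stable states are precisely the Hadamard vectors if and only if
$$N^2/4-1/g\le r<N^2-1/g .$$
For subtracted dynamics the bipolar stationary points undergo the same transition at the lower edge, shifted by $2N$. The spurious stationary points at that edge are classified; they come from bent functions of four variables. The transition is abrupt: for fixed $r/N^2\in[3/16,1/4)$ and large $N$ there are at least $2^{c\sqrt N}$ spurious stable states. The proof rests on a sharp theorem about autocorrelations on $\mathbb F_2^n$, which extends the $5/16$ theorem of Davydov and Tombak from caps to arbitrary sets.

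The outline below gives the theorems in short form. The assumptions above apply to all statements about dynamics, and $\lambda$ is $1/g$ for unsubtracted and $2N+1/g$ for subtracted dynamics.

INTRODUCTION

EQUATIONS OF MOTION

QUADRIC STATES
- Theorem 1: Thresholds of magnitude below $N^2/4-\lambda$ leave all quadric states stable.

DECOMPOSITION ALONG A TRIANGLE

THREE HYPERPLANES
- Theorem 2: A bipolar signal with autocorrelation at most $-1/4$ at its minus neurons is $+$ on a hyperplane, or is a quadric state.

SIGNALS IN THE SOLID HYPERCUBE
- Theorem 3: With strict inequality, the first alternative holds for analog signals too.

THE LEAST SHIELD
- Theorem 4: Nearly uniform thresholds in $(N^2/4-\lambda,\,N^2-\lambda]$ leave no spurious bipolar stationary points.
- Theorem 5: The exact range of uniform thresholds for unsubtracted dynamics.

STATIONARY POINTS BEHIND THE SHIELD
- Theorem 6: For uniform $r\in[N^2/4+\lambda,\,N^2-\lambda)$ there are $N$ attractors, $N-1$ saddles, and no other stationary points.

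SPURIOUS STATES JUST BELOW THE SHIELD
- Theorem 7: For fixed $r/N^2\in[3/16,1/4)$ and large $N$, there are at least $2^{c\sqrt N}$ spurious stable states.

BINARY GEOMETRY AND LINEARITY TESTING
- Theorem 8: A bound on triangles through a point, and a $5/8$ criterion for linearity.

CONCLUSION

## INTRODUCTION

The quadratic Hadamard memory is the "Dominant Label Selector" (DLS) of Loos [1]. Its task is to settle at a Hadamard vector, so any other stable state is a hazard. Theorem 2 of [1] shows, for subtracted dynamics, that thresholds within $2N-1/g$ of $N^2-4N$ leave no bipolar stationary points other than the Hadamard points. A similar range, $N^2-6N<r<N^2-2N$, is quoted there for the discrete model. These shields cancel almost the whole restoring force $N^2$ at the minus neurons of a stored vector. Loos considers using such a shield or dropping it. The least shield that works appears not to have been sought.

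The closest results come from two other fields. The first is finite geometry. Davydov and Tombak [2] showed that a subset of $\mathbb F_2^n$ of density above $5/16$, with no three elements summing to zero, misses a hyperplane; see also Govaerts and Storme [3], and the refinements in [4]. Geelen and Nelson [5, Theorem 3.2] treated sets of density at least $1/4+\epsilon$ in which each point lies on very few triangles, and found that these miss a subspace of bounded codimension. The minus neurons of a spurious state can carry a positive fraction of all triangles, so these theorems do not settle our question.

The second field is linearity testing. The cubic part of the DLS energy is, up to scale and a constant, the failure probability of the test of Blum, Luby and Rubinfeld [6]. Bellare, Coppersmith, Håstad, Kiwi and Sudan [7] proved that a function at distance at least $1/4$ from every linear function fails with probability at least $45/128$. We indicate below how this yields a shield of about $0.323N^2$. The true constant is $1/4$, and it does not follow from their bound, which is already sharp.

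Our conventions are as follows. The Hadamard vectors of [1] form a group. We therefore label the neurons by $G=\mathbb F_2^n$, with the first neuron at $0$, and the Hadamard vectors are the characters of $G$. A *hyperplane* is a subspace of index 2. A *triangle* is a set of three nonzero elements with sum zero. On any binary space, $\langle\cdot\rangle$ is the mean, $m(X)$ is the density of a set $X$, and $1_X$ is its indicator. We write
$$(f*f')(a)=\langle f(b)f'(a+b)\rangle_b ,\qquad \hat X(\chi)=\langle 1_X\chi\rangle .$$
"Stable" means Liapunov stable in activation space. A stationary point is *spurious* if its signal is not a Hadamard vector.

## EQUATIONS OF MOTION

Let $\operatorname{cl}(x)$ be the point of $[-1,1]$ nearest to $x$. We clamp $y_0=1$, as provided for in [1]. By the group property, equations (29) and (36) of [1] become, for $a\ne0$,
$$\dot v_a=-v_a-\sigma y_a+\Phi_a,\qquad y_a=\operatorname{cl}(gv_a),\qquad \Phi_a=N^2(y*y)(a)+r_a. \tag{1}$$
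Here $\sigma=0$ for unsubtracted dynamics and $\sigma=2N$ for subtracted dynamics. Throughout we assume
$$N\ge16,\qquad g>1/(2N),\qquad\text{so that}\qquad \lambda=\sigma+1/g<4N\le N^2/4 . \tag{2}$$

Considering the three pieces of the output function, one sees that $y$ is the signal of a stationary point iff
$$y_a=\operatorname{cl}(\Phi_a/\lambda)\quad\text{for all } a\neq0 . \tag{3}$$
The activation is then determined by $y$. For bipolar $y$, (3) reads
$$y_a\Phi_a\ge\lambda\quad\text{for all } a\ne0 . \tag{4}$$
We call a bipolar point *firm* if all these inequalities are strict. Near a firm point the signal is constant and (1) is a linear relaxation. Firm points are therefore asymptotically stable.

The energy of [1] is the polynomial
$$E=-\frac N3\sum_{b,c}y_by_cy_{b+c}+\sum_{a\ne0}\Big(\frac\lambda2y_a^2-r_ay_a\Big). \tag{5}$$
One has $\partial E/\partial y_a=\lambda y_a-\Phi_a$, and $\dot E=-\sum_a\dot y_a^2/g$ for almost all times.

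**Lemma 1:** The limit set of every trajectory consists of stationary points. For unsubtracted dynamics, every stable point is firm.

*Proof:* Trajectories are bounded, and $E$ is constant on a limit set. Along an orbit in that set $y$ is therefore constant, and $\dot v=-v+\text{const}$. The only solution bounded for all positive and negative times is stationary.

Now let $\sigma=0$, and let $v$ be stationary but not firm. Then $|v_a|\le1/g$ for some $a$. For this neuron $\partial E/\partial y_a=0$ and $\partial^2E/\partial y_a^2=1/g-2N<0$. Hence there are states arbitrarily near $v$ with lower energy, and their trajectories approach stationary points of lower energy. A stationary signal is a critical point of $E$ on a face of the hypercube, and a polynomial has finitely many critical values. So all stationary points in some fixed neighborhood of $v$ have the energy of $v$. The trajectories must leave that neighborhood. ∎

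One identity will be used repeatedly. If $y=1$ on a hyperplane $H$, and $p$ is the mean of $y$ off $H$, then
$$(y*y)(a)=p\quad\text{for all } a\notin H , \tag{6}$$
because each pair $\{b,a+b\}$ has exactly one member in $H$.

## QUADRIC STATES

Let $P:G\to\mathbb F_2$ be a quadratic form whose polar form $P(a+b)+P(a)+P(b)$ has rank 4. The radical $K$ of the polar form has density $1/16$. Put $\xi=(-1)^P$. The *quadric state* of $P$ is
$$y=\xi\ \text{ on } K,\qquad y=-\xi\ \text{ off } K. \tag{7}$$
For $N=16$ this is a bent function [8] with one sign changed. The product of a quadric state and a Hadamard vector is again a quadric state.

We have $y=-\xi+2\xi1_K$, and $\xi(a+k)=\xi(a)\xi(k)$ for $k\in K$. Moreover
$$\xi*\xi=\xi1_K,\qquad \xi*(\xi1_K)=\xi/16,\qquad(\xi1_K)*(\xi1_K)=\xi1_K/16 .$$
It follows that
$$y*y=y\ \text{ on }K,\qquad y*y=y/4\ \text{ off }K. \tag{8}$$
A Hadamard vector has $y*y=y$ everywhere, so a quadric state is not Hadamard. It is not $+$ on any hyperplane either, since (6) and (8) would then make it constant off the hyperplane, and hence Hadamard. It has a minus neuron outside $K$, since otherwise $y*y\ge3/4$ everywhere.

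By (8) the state determines $K$, and then $P$. There are $(N-1)(N-2)(N-4)(N-8)/20160$ choices of $K$. Each carries 28 polar forms, and each polar form belongs to $N$ quadratic forms. Finally, (8) gives $y_a\Phi_a\ge N^2/4-|r_a|$. Hence we have

**Theorem 1:** For either dynamics, and any thresholds with $|r_a|<N^2/4-\lambda$ for all $a$, all of the
$$N(N-1)(N-2)(N-4)(N-8)/720$$
quadric states are spurious stable states.

Thus no threshold vector, uniform or not, can shield with a smaller amplitude than $N^2/4-\lambda$.

## DECOMPOSITION ALONG A TRIANGLE

In this section and the next, $y$ is bipolar, $A$ is the set of its minus neurons, and
$$(y*y)(a)\le-1/4\quad\text{for all }a\in A. \tag{9}$$
The aim is to show that $A$ misses a hyperplane unless $y$ is a quadric state. Since $(y*y)(0)=1$, we have $0\notin A$.

For comparison, replace $1/4$ in (9) by $\theta$. Then
$$\langle y\,(y*y)\rangle\ge\langle y\rangle^2+(1-\langle y\rangle)\theta\ge\theta-\theta^2/4 .$$
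For $\theta>2-3\sqrt5/4\approx0.323$ this exceeds $1-2\cdot45/128$. By [7], $y$ is then at distance less than $1/4$ from a Hadamard vector $h$. So $y*y$ has the sign of $h$, and $h=-1$ on $A$. We do not use this argument below.

If $A$ is nonempty and contains no triangle, then $(y*y)(a)=1-4m(A)$ on $A$, and (9) says $m(A)\ge5/16$. This case is known [2,3]; Appendix A gives a proof.

**Lemma 2:** A triangle-free set $A\subset G\setminus\{0\}$ with $m(A)\ge5/16$ misses a hyperplane, or is the set of minus neurons of a quadric state.

From here on let $A$ contain a triangle $a_1,a_2,a_3$. Put $V=\{0,a_1,a_2,a_3\}$ and write $G=V\oplus U$. Densities now refer to $U$, and $(i,j,k)$ is any ordering of $(1,2,3)$. Let $\omega_0=1$, and let $\omega_i$ be the character of $V$ with kernel $\{0,a_i\}$. For $t\in V$ and $x\in U$, expand
$$y(t+x)=\sum_{l=0}^3\omega_l(t)f_l(x),\qquad (y*y)(t+x)=\sum_{l=0}^3\omega_l(t)(f_l*f_l)(x). \tag{10}$$
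The numbers $\nu_l=\langle f_l^2\rangle$ sum to 1, and $(y*y)(a_i)=2(\nu_0+\nu_i)-1$. By (9),
$$\nu_0+\nu_i\le3/8,\qquad\text{and on summing,}\qquad\nu_0\le1/16 . \tag{11}$$
The mean of $y*y$ over a coset $V+x$ is $(f_0*f_0)(x)\ge-\nu_0>-1/4$. So no coset lies entirely in $A$.

We sort the points $x\in U$ by the number of minus neurons in $V+x$:

| set | minus neurons | $f_0$ | $f_1,f_2,f_3$ |
|---|---|---|---|
| $Z_0$ | 0 | $1$ | all $0$ |
| $Z_1$ | 1 | $1/2$ | all $\pm1/2$ |
| $Z_3$ | 3 | $-1/2$ | all $\pm1/2$ |
| $S_i$ | 2, differing by $a_i$ | $0$ | $f_i=\pm1$, the others $0$ |

Put $Z=Z_0\cup Z_1\cup Z_3$, $z=m(Z)$, and $s_i=m(S_i)$. Then (11) becomes
$$2s_i+z+m(Z_0)\le3/4 . \tag{12}$$
Since $s_1+s_2+s_3+z=1$, adding two or three of these inequalities gives
$$s_i\ge1/4,\qquad z+3m(Z_0)\le1/4 . \tag{13}$$

For $x\in S_i$, average (10) over the two minus neurons of $V+x$. They have $\omega_i(t)=-f_i(x)$, and the terms with $\omega_j$ and $\omega_k$ cancel. With (9) the result is
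$$f_i(x)\,(f_i*f_i)(x)-(f_0*f_0)(x)\ge1/4\qquad(x\in S_i). \tag{14}$$
The left side is at most $\big((|f_i|-f_0)*(|f_i|+f_0)\big)(x)$. Define
$$B_i=S_i\cup Z_3,\qquad C_i=S_i\cup Z_1\cup Z_0 .$$
The table shows that $|f_i|+f_0=1_{C_i}$ and $|f_i|-f_0\le1_{B_i}$. Hence
$$(1_{B_i}*1_{C_i})(x)\ge1/4\qquad(x\in S_i). \tag{15}$$
Note that $B_i\cap C_i=S_i$, that $B_i\triangle C_i=Z$, and that $m(B_i)+m(C_i)=2s_i+z\le3/4$.

## THREE HYPERPLANES

We first show that (15) confines $S_i$ to a hyperplane of $U$.

**Lemma 3:** Let $B,C,S\subset U$ satisfy $m(B)+m(C)\le3/4$, $m(B\triangle C)\le1/4$, and $m(S)\ge1/4$. Suppose $1_B*1_C\ge1/4$ on $S$. Then there is a character $\chi\ne1$ with $\chi=1$ on $S$ and $|\hat B(\chi)+\hat C(\chi)|>1/4$.

*Proof:* Put $X=1_B*1_C$, $b=m(B)$, and $c=m(C)$. The mean of $X$ is $bc\le9/64$. Suppose that $|\hat B|+|\hat C|\le1/4$ at all $\chi\ne1$. Then $|\hat B\hat C|\le1/64$ there, and by Parseval's identity
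$$\operatorname{Var}X=\sum_{\chi\ne1}\hat B^2\hat C^2\le\frac1{64}\cdot\frac{b(1-b)+c(1-c)}2\le\frac{15}{64^2}.$$
On $S$, the function $X$ exceeds its mean by at least $7/64$. Cantelli's inequality gives $m(S)\le15/(15+49)<1/4$, a contradiction.

So $|\hat B|+|\hat C|>1/4$ at some $\chi\ne1$. Since $|\hat B-\hat C|\le m(B\triangle C)\le1/4$, we have $|\hat B+\hat C|>1/4$ at this $\chi$. For $x\in S$,
$$|\chi(x)\hat B-\hat C|\le m\big((B+x)\triangle C\big)=b+c-2X(x)\le1/4 .$$
This rules out $\chi(x)=-1$. ∎

Apply the lemma to $B_i,C_i,S_i$. We obtain characters $\chi_i$, with kernels $H_i\supset S_i$, such that $|2s_i+\hat Z(\chi_i)|>1/4$. This implies
$$m(Z\setminus H_i)<1/4 . \tag{16}$$
Indeed, otherwise (13) gives $z=1/4$, $s_i=1/4$, and $\hat Z(\chi_i)=-1/4$, against the strict inequality.

Next, $S_i$ is not contained in $H_j$. If it were, $S_i$ and $S_j$ would fill $H_j$, so that $s_k+z=1/2$. Then (12) would give $z\ge1/4$ with $Z$ disjoint from $H_j$, against (16). In particular the three hyperplanes are distinct.

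Take any $x\in S_i\setminus H_j$. Each pair $\{w,w+x\}$ has one member in $H_j$, so (15) gives
$$\frac14\le\Big\langle1_{H_j}(w)\big[1_{B_i}(w)1_{C_i}(w+x)+1_{C_i}(w)1_{B_i}(w+x)\big]\Big\rangle_w\le2m(S_i\cap H_j)+m(Z\cap H_j). \tag{17}$$
Add the same inequality with $k$ in place of $i$. The sets $S_i$, $S_k$ and $Z$ partition $H_j\setminus S_j$, so the sum reads
$$1/2\le2(1/2-s_j).$$
By (13) this is an equality. It follows that
$$s_1=s_2=s_3=z=1/4,\qquad Z_0=\emptyset, \tag{18}$$
and that (17) is an equality for every choice of $x$. Thus
$$(B_i\cap H_j)+x\subset C_i,\qquad(C_i\cap H_j)+x\subset B_i\qquad(x\in S_i\setminus H_j). \tag{19}$$

It remains to identify $y$. Put $W=H_1\cap H_2\cap H_3$, and call its cosets *cells*. There are four cells or eight. In both cases $L_i=H_i\setminus(H_j\cup H_k)$ is a cell. In the case of eight there are also the cells $M_i=(H_j\cap H_k)\setminus H_i$, and one cell outside all three hyperplanes, which lies in $Z$. By (18), in both cases the part of $Z$ inside $H_1\cup H_2\cup H_3$ has the size of one cell.

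The set $U\setminus(H_j\cup H_k)$ has density $1/4$ and lies in $S_i\cup Z$. By (16) it meets $S_i$. Hence $T_i=S_i\cap L_i=L_i\setminus Z$ is nonempty.

Translation by any $x\in T_i$ maps $\Delta_i=H_j\triangle H_k$ to itself. It exchanges $L_j$ with $L_k$, and $M_j$ with $M_k$. Apply (19) for both $H_j$ and $H_k$. This shows that the translation exchanges $B_i\cap\Delta_i$ with $C_i\cap\Delta_i$. Therefore
$$S_i\cap\Delta_i\ \text{ and }\ Z\cap\Delta_i\ \text{ are invariant under every }x\in T_i . \tag{20}$$

Consequently $Z$ has equal shares of the three $L_i$, and equal shares of the three $M_i$. Each share is at most a third of a cell. So $T_i$ fills more than half of $L_i$, and $T_i+T_i=W$. By (20), $S_i\cap\Delta_i$ and $Z\cap\Delta_i$ are unions of cells. Hence $Z$ misses every $L_i$ and every $M_i$, and $L_i\subset S_i$.

If there were eight cells, $M_3$ would meet $S_1$ or $S_2$, say $S_1$. By (20), $S_1$ would contain $M_3$ and $M_2$ as well as $L_1$. Then $s_1\ge3/8$, against (18). So there are four cells, and
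$$S_i=L_i,\qquad Z=W. \tag{21}$$

Now $f_0$ is supported on $W$. The function $f_i$ has magnitude $1/2$ on $W$, magnitude 1 on $L_i$, and vanishes elsewhere. For $x\in L_i$, (14) reads
$$2\,\big\langle1_W(w)f_i(x)f_i(w)f_i(w+x)\big\rangle_w\ge1/4 .$$
The left side is at most $2\cdot\frac14\cdot\frac12$, so every term with $w\in W$ is positive. Thus $\epsilon_i=\operatorname{sgn}f_i$ satisfies $\epsilon_i(w+x)=\epsilon_i(w)\epsilon_i(x)$ for all $w\in W$ and $x\in L_i$. This makes $\epsilon_i$ a character of $H_i$.

Let $\psi_i(t+x)=\omega_i(t)\epsilon_i(x)$, a character of $V+H_i$. By (10), $y=\psi_i$ on $V+L_i$. On $V+W$ we have $y=\pm\frac12+\frac12(\psi_1+\psi_2+\psi_3)$, so there $y$ is the majority of the three $\psi_i$.

Choose a Hadamard vector $h$ that equals $\psi_1\psi_2\psi_3$ on $V+W$. Then $h=1$ on $V$. On $V+W$ the three characters $h\psi_i$ have product 1, and they restrict to the $\omega_i$ on $V$. Their common kernel $K$ is therefore a complement of $V$ in $V+W$, and it has index 16 in $G$. By the preceding paragraph, $hy$ is invariant under $K$.

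Give $G/K$ linear coordinates $(t,u)\in\mathbb F_2^2\times\mathbb F_2^2$, where $t$ runs over $V$ and $u$ labels the cosets of $V+W$. Label $V+L_i$ by the $u$ for which $\omega_i(t)=(-1)^{t\cdot u}$. This labeling is linear, as is every bijection of $\mathbb F_2^2$ fixing 0. Then $hy=1$ at the origin, and elsewhere
$$hy=-(-1)^{t\cdot u+c(u)}$$
for some function $c$ with $c(0)=0$. Every such function on $\mathbb F_2^2$ is a quadratic form, and $t\cdot u+c(u)$ has a nondegenerate polar form. So $hy$ is a quadric state, and so is $y$. Together with Lemma 2 this proves

**Theorem 2:** Let $y$ be a bipolar vector on $\mathbb F_2^n$, $n\ge4$, with $(y*y)(a)\le-1/4$ whenever $y_a=-1$. Then $y=1$ on a hyperplane, or $y$ is a quadric state. If all the inequalities are strict, the first alternative holds.

The last sentence follows from (8), since a quadric state has a minus neuron outside $K$.

## SIGNALS IN THE SOLID HYPERCUBE

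Because Theorem 2 holds in every dimension, it passes to analog signals by random rounding.

**Theorem 3:** Let $y\in[-1,1]^G$ satisfy $(y*y)(a)<-1/4$ whenever $y_a<1$. Then $y=1$ on a hyperplane.

*Proof:* Put $A=\{a:y_a<1\}$, and assume it is nonempty. It does not contain 0, since $(y*y)(0)\ge0$. On $G\times\mathbb F_2^d$ choose independent signs $Y(a,t)$ with means $y_a$.

For $a\in A$, the value $(Y*Y)(a,t)$ is an average of $N2^{d-1}$ independent signs, and its expectation is $(y*y)(a)$. By Hoeffding's inequality and a union bound, with probability tending to 1 as $d\to\infty$, we have $Y*Y<-1/4$ on all of $A\times\mathbb F_2^d$. That set contains all minus neurons of $Y$.

Also with probability tending to 1, for each $a\in A$ the function $Y(a,\cdot)$ takes the value $-1$ on every hyperplane of $\mathbb F_2^d$. Indeed, there are fewer than $2^d$ hyperplanes, and each fails with probability $((1+y_a)/2)^{2^{d-1}}$.

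Fix $Y$ with both properties. By Theorem 2, some character $\chi(a)\psi(t)$ equals $-1$ at all minus neurons of $Y$. For each $a\in A$ there is such a neuron $(a,t)$ with $\psi(t)=1$. Hence $\chi=-1$ on $A$. ∎

## THE LEAST SHIELD

We return to the dynamics, under the assumptions (2).

**Theorem 4:** For either dynamics, let
$$N^2/4-\lambda<r_a\le N^2-\lambda,\qquad|r_a-r_b|<2\lambda\qquad\text{for all }a,b\neq0 .$$
Then the bipolar stationary points are exactly the Hadamard points. For the uniform threshold $r=N^2/4-\lambda$, they are exactly the Hadamard points and the quadric states.

*Proof:* A Hadamard vector has $y_a\Phi_a=N^2\pm r_a\ge\lambda$, so it is stationary. Conversely, let $y$ be bipolar and stationary. At a minus neuron, (4) gives
$$N^2(y*y)(a)\le-\lambda-r_a<-N^2/4 .$$
By Theorem 2, $y=1$ on a hyperplane $H$. By (6), the values $\Phi_a$ off $H$ differ by less than $2\lambda$. So (4) makes $y$ constant off $H$, and $y$ is Hadamard.

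For $r=N^2/4-\lambda$ the same argument gives (9), and the quadric states are the only further possibility. They satisfy (4) by (8). ∎

The thresholds in Theorem 2 of [1] satisfy the hypotheses of Theorem 4. For unsubtracted dynamics we can account for all stable points, bipolar or not, and for all uniform thresholds.

**Theorem 5:** For unsubtracted dynamics with a uniform threshold $r$, the stable states are exactly the $N$ Hadamard points if and only if
$$N^2/4-1/g\le r<N^2-1/g . \tag{22}$$

*Proof:* By Lemma 1, stable means firm. The Hadamard points are all firm iff $|r|<N^2-1/g$. Assume this, and consider three ranges.

If $r\ge N^2/4-1/g$, a firm point has $y*y<-1/4$ at its minus neurons. As in the preceding proof, it is Hadamard.

If $|r|<N^2/4-1/g$, Theorem 1 supplies spurious stable states.

If $r\le-(N^2/4-1/g)$, then $r<-1/g$ by (2). Let $y$ be $+$ on a subspace $J$ of index 4, and $-$ elsewhere. Then $y*y=1_J$, so $y$ is firm and spurious. ∎

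## STATIONARY POINTS BEHIND THE SHIELD

A slightly higher shield lets us list all stationary points in the solid hypercube. Take either dynamics, and a uniform threshold with
$$N^2/4+\lambda\le r<N^2-\lambda . \tag{23}$$
At a stationary point, $y_a<1$ implies $\Phi_a<\lambda$ by (3), and therefore $(y*y)(a)<-1/4$. By Theorem 3, $y=1$ on a hyperplane $H$. By (3) and (6), $y$ has a constant value $p$ off $H$, with
$$p=\operatorname{cl}\big((N^2p+r)/\lambda\big).$$
The solutions are $p=1$, $p=-1$, and
$$p=-r/(N^2-\lambda). \tag{24}$$
Each solution gives a stationary point, because on $H$ we have $\Phi_a=N^2(1+p^2)/2+r>\lambda$. The values $p=\pm1$ give the Hadamard points, which are firm.

At a point (24) the neurons of $H\setminus\{0\}$ are strictly saturated. The Jacobian of (1) is block triangular, and these neurons contribute eigenvalues $-1$. For $a,b\notin H$ we have $\partial\Phi_a/\partial y_b=2Ny_{a+b}=2N$. The remaining block therefore has the simple eigenvalue $g(N^2-\lambda)>0$, and its other eigenvalues are $-g\lambda$. The point is a hyperbolic saddle.

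Limit sets are connected, so by Lemma 1 every trajectory converges. The local stable manifold of a saddle has codimension one. The backward flow is locally Lipschitz, so the states that converge to a saddle form a null set. Hence we have

**Theorem 6:** For either dynamics with a uniform threshold satisfying (23), there are exactly $2N-1$ stationary points. They are the $N$ Hadamard points, which are asymptotically stable, and $N-1$ saddles given by (24), each with one unstable direction. Every trajectory converges, and almost every initial activation leads to a Hadamard point.

## SPURIOUS STATES JUST BELOW THE SHIELD

There are only about $N^5/720$ quadric states. Lowering the shield by a small fixed fraction admits far more spurious states. The construction uses partial spreads, which are familiar from Dillon's bent functions [9].

**Theorem 7:** Fix $\theta\in[3/16,1/4)$. There is $c>0$ such that, for all sufficiently large $N$, either dynamics with the uniform threshold $r=\theta N^2$ has at least $2^{c\sqrt N}$ spurious stable states.

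*Proof:* Let $\phi$ be the quadric state of $u_1u_2+u_3u_4$ on $\mathbb F_2^4$. Its set $D$ of minus neurons has nine points, so $\langle\phi\rangle=-1/8$.

Put $q=2^{\lfloor(n-4)/2\rfloor}$. We define a signal on $\mathbb F_2^4\times\mathbb F_q^2$. For odd $n$ it is pulled back along a linear surjection from $G$, which preserves autocorrelations.

Let $T$ be a union of $k$ of the $q+1$ lines through the origin of $\mathbb F_q^2$, with $1\le k<q/6$. Its density is $\tau=(k(q-1)+1)/q^2<1/3$. Counting pairs gives
$$q^2(1_T*1_T)(x)=k(k-1)\ \text{ off }T,\qquad q^2(1_T*1_T)(x)\ge q+(k-1)(k-2)\ \text{ on }T . \tag{25}$$
Define
$$y(u,x)=\phi(u)+2\cdot1_D(u)1_T(x),$$
whose minus neurons are the $(u,x)$ with $u\in D$ and $x\notin T$. Then
$$y*y=\phi*\phi+4\tau\,\phi*1_D+4(1_D*1_D)(1_T*1_T).$$
Use $1_D=(1-\phi)/2$ and (8). For $u\notin D$ one finds $y*y\ge\min(1/4-3\tau/4,\;1-9\tau/4)>0$. At these neurons $\Phi_a>r>\lambda$ for large $N$. For $u\in D$ one finds
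$$(y*y)(u,x)=-1/4+\tau/4+(1_T*1_T)(x). \tag{26}$$

Put $\epsilon=1/4-\theta$, $\kappa=\lambda/N^2<1/(4q^2)$, and
$$\rho_k=\frac{(k(q-1)+1)/4+k(k-1)}{q^2}.$$
By (25) and (26), $\Phi_a/N^2=\rho_k-\epsilon$ at the minus neurons. On $D\times T$ we have $\Phi_a/N^2>\rho_k-\epsilon+2/(3q)$.

Choose the largest $k$ with $\rho_k<\epsilon-\kappa$. As $N\to\infty$, the ratio $k/q$ tends to the positive root of $x/4+x^2=\epsilon$. This root is less than $1/6$ because $\epsilon\le1/16$, so $k$ is admissible for large $N$. Also
$$\rho_{k+1}-\rho_k=\big((q-1)/4+2k\big)/q^2<7/(12q),\qquad\rho_{k+1}\ge\epsilon-\kappa .$$
Thus $\Phi_a/N^2<-\kappa$ at the minus neurons. On $D\times T$ we have $\Phi_a/N^2>1/(12q)-\kappa>\kappa$ for large $N$. The signal is firm, and (26) shows that it is not Hadamard.

There are $\binom{q+1}{k}\ge6^k$ choices of $T$, and $k$ is of order $\sqrt N$. ∎

## BINARY GEOMETRY AND LINEARITY TESTING

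Theorem 2 has two consequences that do not mention the memory.

Let $A\subset G\setminus\{0\}$ be the set of minus neurons of $y$, and let $\ell(a)$ count the triangles of $A$ through $a\in A$. Then
$$(y*y)(a)=1-4|A|/N+8\ell(a)/N .$$
So (9) says that $\ell(a)\le|A|/2-5N/32$ for all $a\in A$.

Next, for any bipolar $y$, the fraction of $b$ with $y_by_{a+b}=y_a$ is $\big(1+y_a(y*y)(a)\big)/2$. Suppose it exceeds $5/8$ for every $a$. Then Theorem 2 gives $y=1$ on a hyperplane, and by (6) $y$ is constant off it. By (8), the fraction is at least $5/8$ everywhere for a quadric state. Hence we have

**Theorem 8:** Let $N=2^n\ge16$.

(a) If $A\subset\mathbb F_2^n\setminus\{0\}$ meets every hyperplane, then some point of $A$ lies on at least $|A|/2-5N/32$ triangles of $A$. Some point lies on strictly more, unless $A$ is the set of minus neurons of a quadric state.

(b) Let $f:\mathbb F_2^n\to\mathbb F_2$. If for every $a$ the equation $f(a)=f(b)+f(a+b)$ holds for more than $5/8$ of all $b$, then $f$ is linear. The constant $5/8$ cannot be lowered.

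For triangle-free sets, part (a) is the $5/16$ theorem of [2]. The bound is attained at the densities $5/16$ and $9/16$, and for $n\ge5$ at $1/2$. When $|A|>N/2$ it gives more than $3N/32$ triangles through some point. The book theorem of Edwards and of Khadžiivanov and Nikiforov [10], applied to the Cayley graph, gives $N/12$. In part (b), the usual self-correction argument gives the constant $2/3$, and [7] gives $83/128$.

## CONCLUSION

Theorems 4 and 5 answer the question posed. The least shield is $N^2/4-\lambda$, about a quarter of the one used in [1]. The shield need not be tuned to within order $N$: a range of length about $3N^2/4$ is available. By Theorem 6, throughout nearly all of that range the stationary points are just the stored vectors and $N-1$ saddles.

Three limits should be noted. First, we have treated only the piecewise linear output function. Second, for subtracted dynamics we have not classified the non-bipolar stationary points when $r$ is within $\lambda$ of $N^2/4$. Third, the lower shield does not cure the harm to the early dynamics that Loos describes. If all $r_a\ge0$, the orthant $v\ge0$ is invariant under (1), so after a reset to zero the only Hadamard point within reach is the all-plus one. The results concern the states at which the memory can settle, and make no claim about which label an input recalls.

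## APPENDIX A

Here we prove Lemma 2, which is due to [2,3]; see also [4, Theorem 1.7]. The first step is the odd cycle count of Andrásfai, Erdős and Sós [11].

If no odd number of elements of $A$ sums to zero, there is a character equal to $-1$ on $A$, and $A$ misses a hyperplane. Otherwise take a shortest odd relation $e_1+\dots+e_\ell=0$ in $A$. We have $\ell\ge5$. Its partial sums form a shortest odd cycle in the graph that joins $x$ to $x+a$ for $a\in A$.

No vertex has three neighbors on this cycle. They would cut it into arcs of length at least 2, one of them odd and of length at most $\ell-4$, and this would give a shorter odd closed walk. Hence $\ell|A|\le2N$, and $m(A)\ge5/16$ forces $\ell=5$.

By minimality, the set $\Gamma=\{e_1,\dots,e_5\}$ satisfies no other relation. Its span $R$ consists of $0$, the five $e_i$, and the ten $e_i+e_j$. For $a\in A$, the other elements of $A\cap(a+R)$ have the form $a+e_i+e_j$. Any two of the index pairs that occur must intersect, since disjoint pairs would give a triangle with the fifth element of $\Gamma$. At most four pairs can intersect pairwise, and four only if they share an index. So every coset of $R$ contains at most five points of $A$, with equality only for a translate of $\Gamma$.

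The density forces equality in every coset. Thus $A=K+\Gamma$, where $K$ has one point in each coset of $R$. Every nonzero element of $R$ is a sum of three elements of $\Gamma$, with repetition allowed. Therefore, if $k,k',k''\in K$ and $k+k'+k''\in R$, this sum must vanish, since no three elements of $A$ sum to zero. It follows that $K$ is a subspace.

In the basis $e_1,\dots,e_4$ of $G/K$, the set $\Gamma$ consists of the nonzero zeros of $\sum_{i<j}x_ix_j$. This form has a nondegenerate polar form. So $A$ is the set of minus neurons of a quadric state (7). ∎
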